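# The Cross Entropy Algorithm for Reinforcement Learning with Linear Function Approximation: Exact Convergence Conditions and a Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Bhatnagar introduced SCE-MSPBEM, a multi-timescale cross entropy algorithm that minimizes the mean squared projected Bellman error (MSPBE) online. Their convergence theorem assumes a Lyapunov function, bounded iterates and suitably extreme tuning parameters. We remove these hypotheses. With elite fraction $\rho$ and mixing weight $\lambda$, the iterates are almost surely bounded, and the model converges to the point mass at the minimizer if and only if $\rho+\lambda\le1$ and the step-sizes of the executed model updates have infinite sum. We also find the worst-case rate. With $k$ features, $\rho+\lambda<1$, model step-size $1/t$ and updates at bounded intervals, the MSPBE is $O((\log t)^{-4/k})$ almost surely and has exactly this order with positive probability. Finally, we prove convergence to the global minimum for multimodal objectives.

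## 1. Introduction and Preliminaries

We study the prediction problem for a finite Markov decision process with a fixed policy and discount factor $\gamma$. The learner observes transitions $(\mathbf s_t,\mathbf r_t,\mathbf s'_t)$, where $\mathbf s_t$ follows an arbitrary sampling distribution. It approximates the value of a state $s$ by $\phi(s)^\top z$, where $\phi(s)\in\mathbb R^k$ is a feature vector. Write $\phi_t=\phi(\mathbf s_t)$ and $\phi'_t=\phi(\mathbf s'_t)$. The MSPBE [4] is
$$F(z)=(\omega^{(0)}_*+\omega^{(1)}_*z)^\top\omega^{(2)}_*(\omega^{(0)}_*+\omega^{(1)}_*z),\tag{1}$$
where $\omega^{(0)}_*=\mathbb E[\mathbf r_t\phi_t]$, $\omega^{(1)}_*=\mathbb E[\phi_t(\gamma\phi'_t-\phi_t)^\top]$ and $\omega^{(2)}_*=\mathbb E[\phi_t\phi_t^\top]^{-1}$. We denote its minimizer by $z^*$.

Gradient temporal difference methods [4] and least squares temporal difference learning (LSTD) [5] are the usual ways to find $z^*$. Joseph and Bhatnagar [1] proposed a gradient-free alternative, SCE-MSPBEM, based on the cross entropy (CE) method [6]. It samples from a mixture of a Gaussian model $\theta_t=(\mu_t,\Sigma_t)$ and the initial model, and moves $\theta_t$ towards the best samples.

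Their main result [1, Theorem 2] asserts that $\theta_t\to\theta^*=(z^*,0)$. It assumes that the mean dynamics have a strict Lyapunov function, that the models stay in a compact set and that the thresholds stay bounded. It also requires $\lambda>\rho$, small $\rho$, a large initial variance and a large weighting exponent $r$. The journal version [2] and the optimization variant [3] take the same stochastic approximation approach. To our knowledge, neither constructs a Lyapunov function or gives a rate.

Hu, Hu and Chang [7] developed the stochastic approximation view of batch model based search. Without a mixture, Gaussian models fitted to elite samples can collapse on a slope [8]. Akimoto, Auger and Hansen [9] used the second moment of the model as a Lyapunov function for the ODE of an isotropic evolution strategy. Kimura and Akimoto [10] used the expected objective for an infinite-population, full-covariance scheme on quadratics. They obtained convergence of the mean under a conditioning hypothesis on the iterates. Our Lyapunov function comes from these two works. For linear convergence of evolution strategies to local minima, see [11].

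The two-timescale theory of [12, Chapter 6] assumes Lipschitz mean fields. It does not apply directly here, because the mean field of the threshold becomes discontinuous as $\Sigma_t\to0$.

### Our Contributions

1. **Exact conditions** (Theorem 1). We prove stability and characterize convergence for all $\rho,\lambda\in(0,1)$, all $r>0$, all initial models and all rules for timing the model updates. No Lyapunov or boundedness hypothesis is used.
2. **A sharp rate** (Theorem 2). We give an almost sure rate for polynomial step-sizes. For model step-sizes at or near $1/t$, we prove a matching lower bound from every initialization.
3. **Multimodal objectives** (Theorem 3). Either a large $r$ or a small $\rho$ gives convergence to a nondegenerate global minimum.

The main tools are a stability estimate (Lemma 2), a tracking estimate that is uniform as the covariance degenerates (Lemma 5), and two-sided drift bounds near the optimum (Lemma 8).

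## 2. The Algorithm: SCE-MSPBEM

### 2.1. Summary of Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbb I$ for the identity matrix, and $X$ for a standard normal vector in $\mathbb R^k$. Let $\Gamma(z)=(z,zz^\top)$. Positive constants $c,C$ may change from line to line.

Fix $\rho,\lambda\in(0,1)$, $r>0$ and $\theta_0=(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. For $\theta=(\mu,\Sigma)$, put
$$P_\theta=\mathcal N(\mu,\Sigma),\qquad P_0=P_{\theta_0},\qquad \widehat P_\theta=(1-\lambda)P_\theta+\lambda P_0,\qquad W(y)=e^{-r\max(y,0)}.$$

### 2.2. Background: The Ideal CE Step

For $\Sigma\succ0$, let $H_\theta(y)=\widehat P_\theta(F\le y)$, and let $Q_\theta$ be its inverse on $(0,1)$. The *elite law* is the probability measure
$$\eta_\theta(dz)\ \propto\ W(F(z))\,\mathbf 1\{F(z)\le Q_\theta(\rho)\}\,\widehat P_\theta(dz).$$
The ideal CE step replaces $\theta$ by $\Psi(\theta)=(\Psi_1(\theta),\Psi_2(\theta))$, the mean and covariance of $\eta_\theta$.

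### 2.3. The Recursions

The algorithm uses the estimate $F_t$ obtained by substituting $\omega_t$ for $\omega_*$ in (1). The three components of $\omega_t$ are updated with step-size $\alpha_t$ and increments
$$\mathbf r_t\phi_t-\omega^{(0)}_t,\qquad \phi_t(\gamma\phi_t'-\phi_t)^\top-\omega^{(1)}_t,\qquad \mathbb I-\phi_t\phi_t^\top\omega_t^{(2)}.$$
At time $t$ it draws $z_{t+1}\sim\widehat P_{\theta_t}$ and sets
$$Y_t=F_t(z_{t+1}),\qquad I_t=\mathbf 1\{Y_t\le y_t\},\qquad w_t=W(Y_t)I_t.$$
It then updates the threshold $y_t$, the pair $\xi_t=(\xi^{(0)}_t,\xi_t^{(1)})$ and the model:
$$\begin{aligned}
y_{t+1}&=y_t+\beta_t(\rho-I_t),\\
\xi^{(0)}_{t+1}&=\xi^{(0)}_t+\beta_tw_t\,(z_{t+1}-\xi^{(0)}_t),\\
\xi^{(1)}_{t+1}&=\xi^{(1)}_t+\beta_tw_t\big((z_{t+1}-\xi^{(0)}_t)(z_{t+1}-\xi^{(0)}_t)^\top-\xi^{(1)}_t\big),\\
\theta_{t+1}&=\theta_t+\bar\alpha_t(\xi_t-\theta_t),\qquad \bar\alpha_t=\chi_t\alpha_t .
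\end{aligned}\tag{2}$$
The initial values $y_0$, $\xi_0^{(0)}$ and $\xi^{(1)}_0\succeq0$ are arbitrary.

The *gate* $\chi_t\in\{0,1\}$ decides whether the model is updated. In [1] it is produced by a threshold comparison. We allow any non-anticipating rule, and we define
$$\tau_t=\sum_{j<t}\bar\alpha_j .$$

**Assumption (B1).** The step-sizes $\alpha_t,\beta_t\in(0,1)$ are deterministic, $\sum\alpha_t=\sum\beta_t=\infty$, $\sum\beta_t^2<\infty$ and $\alpha_t/\beta_t\to0$.

**Assumption (B2).** The transitions are i.i.d. and independent of the random numbers used by the search. The matrices $\mathbb E[\phi_t\phi_t^\top]$ and $\omega_*^{(1)}$ are nonsingular, so $F$ is defined and $z^*$ is unique.

**Remark 1.** Our $y_t$ is the negative of the threshold in [1]. We cap the weight at one, which keeps $\Sigma_t\succ0$, and we treat a tie $Y_t=y_t$ like $Y_t<y_t$. Almost surely these conventions affect only finitely many steps, since $F_t$ is eventually a nonnegative, nonconstant quadratic.

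## 3. Convergence Analysis

We treat the objective estimate first. We then turn to stability, the threshold, the pair $\xi_t$ and the model.

**Lemma 1.** *Under (B1) and (B2), $\omega_t\to\omega_*$ a.s. If $\alpha_t\asymp t^{-a}$, then $|\omega_t-\omega_*|^2=O(t^{-s})$ a.s. This holds for every $s<2a-1$ when $a<1$, and for some $s>0$ when $a=1$.*

*Proof.* Each component has a linear drift with a negative definite matrix, and the data are bounded. So $E_t=|\omega_t-\omega_*|^2$ satisfies, for large $t$,
$$\mathbb E[E_{t+1}\mid\text{past}]\le(1-c\alpha_t)E_t+C\alpha_t^2 .$$
By the Robbins–Siegmund theorem [13], $E_t$ converges and $\sum\alpha_tE_t<\infty$. Hence $E_t\to0$. For the stated $s$, we have $(t+1)^s(1-c\alpha_t)\le t^s$ eventually and $\sum t^s\alpha_t^2<\infty$. Thus $t^sE_t$ converges too. ∎

From now on we condition on the whole data stream. The recursions (2) commute with invertible affine changes of $z$. We may therefore assume that $z^*=0$ and $F(z)=|z|^2$. Then
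$$|F_t(z)-F(z)|\le\varepsilon_t(1+|z|^2),\qquad\varepsilon_t\to0,\tag{3}$$
where $\varepsilon_t=O(|\omega_t-\omega_*|)$ is now deterministic.

For use in Section 3.2, we prove Lemmas 3–6 for a larger class. Call $F\ge0$ *regular* if it is $C^2$, attains its minimum $F^*$ at $0$, and satisfies $2\mathbb I\preceq\nabla^2F\preceq2\Lambda\mathbb I$. The MSPBE is regular with $\Lambda=1$ and $F^*=0$. Define the convex functions
$$V(\theta)=F(\mu)+\operatorname{tr}\Sigma,\qquad R(\theta)=|\mu|^2+\operatorname{tr}\Sigma,$$
which coincide for the MSPBE. Put $v_t=V(\theta_t)$ and $u_t=R(\xi_t)$.

Let $\mathcal F_t$ be the history before $z_{t+1}$ is drawn, let $\mathbb E_t$ be the corresponding conditional expectation, and let $p_t=\mathbb E_tI_t$. We use the following four facts.

**(E1) Noise.** For large $t$ we have $F_t\ge c|z|^2-1$, so $w_t(1+|z_{t+1}|^2)\le C$. Hence the martingale
$$\mathbb M_n=\sum_{t<n}\beta_t(Z_t-\mathbb E_tZ_t),\qquad Z_t=(I_t,\ w_t,\ w_t\Gamma(z_{t+1})),$$
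eventually has increments bounded by $C\beta_t$, and it converges a.s. Write $\operatorname{osc}(m,n)=\max_{m\le i\le j\le n}|\mathbb M_j-\mathbb M_i|$.

**(E2) Threshold drift.** The difference $y_n-y_m$ is within $\operatorname{osc}(m,n)$ of $\sum_{t=m}^{n-1}\beta_t(\rho-p_t)$. Suppose $p_t\ge\rho$ whenever $y_t>\ell$ and $m\le t<n$. Considering the last visit to $(-\infty,\ell]$ gives
$$y_n\le\max\big(y_m,\ \ell+\max_{m\le t<n}\beta_t\big)+\operatorname{osc}(m,n).$$
If, for all large $t$, $y_t>\ell$ implies $p_t\ge\rho+c$, then such visits recur and $\limsup y_t\le\ell$. The mirror statements give lower bounds.

**(E3) Moment form.** Let $x_t=(\xi^{(0)}_t,\ \xi^{(1)}_t+\xi^{(0)}_t\xi^{(0)\top}_t)$ and $d_t=z_{t+1}-\xi_t^{(0)}$. Expanding (2) gives
$$x_{t+1}=x_t+\beta_tw_t(\Gamma(z_{t+1})-x_t)+(0,\ \beta_t^2w_t^2d_td_t^\top).$$
Taking traces and using (E1), for large $t$ we get
$$u_{t+1}=u_t+\beta_tw_t(|z_{t+1}|^2-u_t)+O(\beta_t^2(1+u_t)).\tag{4}$$

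**(E4) Summation by parts.** Suppose $f_{t+1}=(1-s_t)f_t+b_t$ with $s_t\in[0,1]$. Then $f_n-f_m\prod_{t=m}^{n-1}(1-s_t)$ is a convex combination of the sums $\sum_{t=i}^{n-1}b_t$, $m\le i<n$.

**Lemma 2 (stability).** *Let $F=|z|^2$. There are constants $C,N_0,L_0$ such that, for $N\ge N_0$ and any $\mathcal F_N$-measurable $L\ge L_0+2(u_N+v_N+|y_N|)$,*
$$\mathbb P\Big(\sup_{t\ge N}(u_t+v_t+|y_t|)\le CL\ \Big|\ \mathcal F_N\Big)\ge1-C\sum_{t\ge N}\beta_t^2 .$$
*In particular, the iterates are a.s. bounded.*

*Proof.* Take $N_0$ so large that $\varepsilon_t\le\varepsilon:=\lambda/16$ for $t\ge N_0$. Put $\ell=(1-\lambda/2)L$ and $\ell'=(1-\lambda/4)L$. Let $\sigma$ be the first $t\ge N$ with $u_t>L$.

Convexity gives $v_{t+1}\le\max(v_t,u_t)$, so $v_t\le L$ for $N\le t\le\sigma$. For these $t$ and large $L_0$,
$$Y_t\ge-1,\qquad \mathbb E_tY_t\le(1+\varepsilon)\big((1-\lambda)L+\lambda v_0\big)+\varepsilon\le\ell,\qquad \mathbb E_tY_t^2\le CL^2.$$
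By Doob's inequality, outside an event of conditional probability at most $C\sum_{t\ge N}\beta_t^2$, we have for all $n\ge N$
$$|\mathbb M_n-\mathbb M_N|\le1,\qquad\Big|\sum_{N\le t<n\wedge\sigma}\beta_t(Y_t-\mathbb E_tY_t)\Big|\le L.$$
Assume these bounds. By Markov's inequality, $p_t\ge\rho$ when $y_t>2L/(1-\rho)$. Also, $y_t$ increases when $y_t<-1$. So (E2) gives $|y_t|\le CL$ up to time $\sigma$. It remains to show that $\sigma=\infty$.

Suppose not, and let $m$ be the last time in $[N,\sigma)$ with $u_m\le\ell'$. For $m<t<\sigma$, (3) gives
$$|z_{t+1}|^2-u_t\le\frac{Y_t+\varepsilon}{1-\varepsilon}-\ell'\le\frac{Y_t-\ell}{1-\varepsilon}.$$
Since $W$ is nonincreasing and $(I_t-\rho)(Y_t-y_t)\le0$,
$$w_t(Y_t-\ell)\le W(\ell)I_t(Y_t-\ell)\le W(\ell)\big[\rho(Y_t-\ell)+(I_t-\rho)(y_t-\ell)\big].$$
We have $\sum_{m<t<\sigma}\beta_t(Y_t-\ell)\le2L$. The second term telescopes, because
$$2\beta_t(I_t-\rho)(y_t-\ell)\le(y_t-\ell)^2-(y_{t+1}-\ell)^2+\beta_t^2 .$$
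Now sum (4) over $m\le t<\sigma$, bounding the step at $t=m$ by (E1). This yields
$$\frac{\lambda L}4<u_\sigma-u_m\le C+CL^2e^{-rL/2}+CL\sum_{t\ge N}\beta_t^2,$$
which is false when $L_0$ and $N_0$ are large. Letting $N\to\infty$ gives almost sure boundedness. ∎

As $\Sigma\to0$, a thin level strip of $F$ can carry almost all the mass of $P_\theta$. Its first moment about $\mu$ nevertheless stays small.

**Lemma 3.** *Let $F$ be regular, let $\Sigma\succ0$, and let $J$ be an interval of length $h$. Then*
$$P_\theta(F\in J)\le\sqrt{h/\lambda_{\max}(\Sigma)},\qquad \int_{\{F\in J\}}|z-\mu|\,dP_\theta\le k\sqrt h .$$

*Proof.* On any line, two points at distance $s$ on the same side of the minimizer have values differing by at least $s^2$. So $\{F\in J\}$ meets every line in a set of length at most $2\sqrt h$.

In an eigenbasis of $\Sigma$, write $z_i=\mu_i+\sigma_iX_i$ and condition on the other coordinates. Then $\{F\in J\}$ confines $X_i$ to a set of length at most $2\sqrt h/\sigma_i$. The standard normal density, and $|x|$ times that density, are both below $1/2$. Hence $P_\theta(F\in J)\le\sqrt h/\sigma_i$ and $\mathbb E[\sigma_i|X_i|;F\in J]\le\sqrt h$. Summing the latter over $i$ completes the proof. ∎

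In particular, $H_\theta$ is continuous, and it is strictly increasing on $[F^*,\infty)$.

Call a window $[m,n]$ *$(B,h)$-good* if

- $|y_t|,|\xi_t|,|\theta_t|\le B$, $\ |\theta_t-\theta_n|\le h^3$ and $\varepsilon_t\le h^2$ for $m\le t\le n$;
- $\sum_{t=m}^{n-1}\beta_t\ge h^{-1}\log(1/h)$, $\ \sum_{t=m}^{n-1}\beta_t^2\le h^2$ and $\operatorname{osc}(m,n)\le h$.

The next two lemmas are pathwise statements about such a window, for regular $F$ and $h\le h_0$. Their constants, including $h_0$, depend only on $B$ and the fixed parameters.

Write $\theta=(\mu,\Sigma)=\theta_n$, and treat it as a constant in all expectations. Let $m'$ be the last index for which
$$T:=\sum_{t=m'}^{n-1}\beta_t\ge\frac{2\log(1/h)}{\rho W(B)} .$$

**Lemma 4 (threshold).** *There are $y_-<Q_\theta(\rho)<y_+$ with $H_\theta(y_+)-H_\theta(y_-)\le Ch$ such that, for $m'\le i\le n$,*
$$y_i\in[y_--3h,\ y_++3h],\qquad\Big|\sum_{t=i}^{n-1}\beta_t(p_t-\rho)\Big|\le ChT .$$

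*Proof.* Couple $z\sim\widehat P_{\theta_t}$ and $\tilde z\sim\widehat P_\theta$ by using the same mixture component and the same $X$. Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$ in operator norm [14, Section X.1]. Together with (3), this gives
$$|z-\tilde z|+|F_t(z)-F(\tilde z)|\le Ch^{3/2}(1+|X|^2).\tag{5}$$
By Chebyshev's inequality, $\mathbb P(|F_t(z)-F(\tilde z)|>h)\le C_1h$. Hence
$$H_\theta(y_t-h)-C_1h\le p_t\le H_\theta(y_t+h)+C_1h .$$
Put $y_\pm=Q_\theta(\rho\pm(C_1+1)h)$. These lie in $[0,C]$ by Markov's inequality, and

- $p_t\ge\rho+h$ if $y_t>y_++h$;
- $p_t\le\rho-h$ if $y_t<y_--h$;
- $|p_t-\rho|\le Ch$ if $y_-+h\le y_t\le y_+-h$.

The steps of $y_t$ have size at most $h$. By (E2), $y_t$ enters $[y_--h,y_++h]$ while $\sum_{j=m}^{t-1}\beta_j\le C/h$, and afterwards stays in $[y_--3h,y_++3h]$. For small $h$ the entry occurs before $m'$.

Suppose $y_n>y_i+8h$ for some $i\ge m'$. Then the path crosses $[y_i+4h,\ y_n-4h]$, which lies in $[y_-+h,\ y_+-h]$. During a crossing we have $|p_t-\rho|\le Ch$, so $y_n-y_i-8h\le2h+ChT$. Downward crossings are symmetric. Thus $|y_n-y_i|\le ChT$, and (E2) gives the last claim. ∎

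**Lemma 5 (tracking).** *On a $(B,h)$-good window, $|\xi_n-\Psi(\theta_n)|\le C\sqrt h\log(1/h)$.*

*Proof.* Let $x_\theta=\int\Gamma\,d\eta_\theta$ and $\psi(z)=W(F(z))(\Gamma(z)-x_\theta)$. Since $Q_\theta(\rho)\le C$, the function $\psi$ is bounded and Lipschitz, with constants depending only on $B$ and the fixed parameters.

For $t\ge m'$, use the coupling above and put $I=\mathbf 1\{F_t(z)\le y_t\}$ and $\tilde I=\mathbf 1\{F(\tilde z)\le Q_\theta(\rho)\}$. By definition, $\mathbb E\tilde I=\rho$ and $\mathbb E[\tilde I\psi(\tilde z)]=0$. So (5) gives
$$\mathbb E_t[w_t\Gamma(z_{t+1})]-x_\theta\,\mathbb E_tw_t=\psi(\mu)(p_t-\rho)+\mathbb E\big[(I-\tilde I)(\psi(\tilde z)-\psi(\mu))\big]+O(h^{3/2}).$$
By Lemma 4, $I\ne\tilde I$ requires one of the following:

- $|F_t(z)-F(\tilde z)|>h$ or $F(\tilde z)\in[y_-,y_+]$. This has probability $O(h)$.
- $F(\tilde z)$ lies in one of the two intervals of length $4h$ adjacent to $[y_-,y_+]$.

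In the second case, apply the first bound of Lemma 3 to the component $P_0$. For the component $P_\theta$, apply the second bound together with $|\psi(\tilde z)-\psi(\mu)|\le C|\tilde z-\mu|$. The expectation on the right is therefore $O(\sqrt h)$.

By (E3), $x_{t+1}-x_\theta=(1-\beta_tw_t)(x_t-x_\theta)+b_t$, where
$$b_t=\beta_tw_t(\Gamma(z_{t+1})-x_\theta)+O(\beta_t^2).$$
The preceding estimate, Lemma 4 and $\operatorname{osc}(m,n)\le h$ give $|\sum_{t=i}^{n-1}b_t|\le C\sqrt h\,T$ for all $i\ge m'$. Moreover, for small $h$,
$$\sum_{t=m'}^{n-1}\beta_tw_t\ge W(B)\sum_{t=m'}^{n-1}\beta_tI_t\ge W(B)(\rho T-2B)\ge\log(1/h).$$
So (E4) gives $|x_n-x_\theta|\le C\sqrt h\log(1/h)$. The lemma follows, since mean and covariance are locally Lipschitz functions of the first two moments. ∎

For $p\in(0,1]$, let $\mathcal B_p$ be the centred ball of standard Gaussian measure $p$, with $\mathcal B_1=\mathbb R^k$. Put $c_k(p)=\mathbb E[X_1^2\mid X\in\mathcal B_p]$. Then $c_k(1)=1$, and $c_k(p)<1$ for $p<1$.

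**Lemma 6 (descent).** *Let $F$ be regular, and suppose that some $p\in(0,1]$ satisfies $\rho\le(1-\lambda)p$ and $\Lambda c_k(p)\le1$. Then, for all $\theta$ with $\Sigma\succ0$,*
$$V(\Psi(\theta))\le V(\theta)-g(V(\theta)),\qquad g(v)=\frac\lambda2(v-F^*)\,P_0\Big(F\le\frac{v+F^*}2\Big).$$

*Proof.* Every measure $\nu$ with $0\le\nu\le\widehat P_\theta$ and total mass $\rho$ satisfies
$$V(\Psi(\theta))\le\int F\,d\eta_\theta\le\frac1\rho\int_{\{F\le Q_\theta(\rho)\}}F\,d\widehat P_\theta\le\frac1\rho\int F\,d\nu .\tag{6}$$
The first inequality is Jensen's, applied to the convex function $F-|z|^2$. The second holds because $W$ is nonincreasing. The third holds because the sublevel set carries the smallest values of $F$.

Let $v=V(\theta)$, and let $P'$ be the law of $\mu+\Sigma^{1/2}X$ given $X\in\mathcal B_p$. Then $\rho P'\le(1-\lambda)P_\theta$. Taylor's formula and symmetry give
$$\int F\,dP'\le F(\mu)+\Lambda c_k(p)\operatorname{tr}\Sigma\le v.$$
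Put $A=\{F\le(v+F^*)/2\}$, and apply (6) to $\nu=\rho\big[(1-\lambda P_0(A))P'+\lambda P_0|_A\big]$. ∎

We can now prove the main theorem.

**Theorem 1.** *Assume (B1) and (B2). Let $\rho,\lambda\in(0,1)$, $r>0$, the initial values and the gate be arbitrary. Almost surely, the iterates are bounded and the following hold.*

1. *If $\rho+\lambda\le1$ and $\tau_\infty=\infty$, then $\theta_t\to(z^*,0)$ and $F_t(\mu_t)\to0$.*
2. *In every other case, $\inf_t\lambda_{\min}(\Sigma_t)>0$.*

*Proof.* By Lemma 2, the iterates are bounded by some random $B$. Fix a small $h$. For large $n$, let $m$ be the last index with $\sum_{t=m}^{n-1}\beta_t\ge h^{-1}\log(1/h)$.

As $n\to\infty$, we have $m\to\infty$, and (B1) gives $\sum_{t=m}^{n-1}\alpha_t\to0$. By (3) and (E1), the window is eventually $(B,h)$-good. Since $h$ is arbitrary, Lemma 5 gives
$$e_t:=|\xi_t-\Psi(\theta_t)|\to0 .$$

Suppose $\rho+\lambda\le1$. Lemma 6 with $p=1$ and the convexity of $V$ give
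$$v_{t+1}\le v_t-\bar\alpha_t\big(g(v_t)-Ce_t\big).\tag{7}$$
Fix $d>0$. For large $t$, the value $v_t$ falls by at least $\bar\alpha_tg(F^*+d)/2$ whenever it exceeds $F^*+d$. Otherwise it rises by at most $o(1)$. So $\tau_\infty=\infty$ implies $v_t\to F^*$. Since $R\le V-F^*$, this proves part 1.

If $\tau_\infty<\infty$, then $\Sigma_t\succeq\Sigma_0\prod_{j\ge0}(1-\bar\alpha_j)$, and the product is positive.

Finally, suppose $\rho+\lambda>1$. Then $\lambda P_0(F\le Q_\theta(\rho))\ge\rho+\lambda-1$, so $Q_\theta(\rho)\ge y^\circ$ for some $y^\circ>0$ independent of $\theta$. Hence $\eta_\theta\ge\lambda W(y^\circ)P_0|_{\{F\le y^\circ\}}$, and $\Psi_2(\theta)\succeq c\mathbb I$. Thus $\xi^{(1)}_t\succeq c\mathbb I/2$ from some time $N$ on. Every later $\Sigma_t$ is a convex combination of these matrices and $\Sigma_N\succ0$. ∎

**Remark 2.** The condition $\tau_\infty=\infty$ holds if $\alpha_t$ is nonincreasing and the gate opens at bounded intervals. Any gate can be given this property by adding a time-out.

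The gate in [1] need not satisfy the condition. After an update at time $t$, its statistic is reset to zero, and after $j$ more steps it is at most $jc_t$. The next update requires it to exceed a constant $\epsilon_1$, and so takes at least $\epsilon_1/c_t$ steps. Take $\alpha_t=1/(t+2)$ and $c_t=(t+2)^{-1/2}$. The $n$th update then occurs no earlier than $cn^2$ for large $n$, so $\tau_\infty<\infty$. Thus the requirement $c_t\to0$ in [1] does not suffice for convergence, whatever $\rho$, $r$ and $\theta_0$ are.

**Remark 3.** The data enter Theorem 1 only through (3). The theorem therefore also holds for dependent data, with any strongly consistent estimate of $\omega_*$ that is independent of the search.

### 3.1. Rate of Convergence

In this subsection $F=|z|^2$, and we add the following assumption.

**Assumption (B3).** We have $\rho+\lambda<1$, $\alpha_t\asymp t^{-a}$ and $\beta_t\asymp t^{-b}$, with $1/2<b<a\le1$. For a fixed $n_0$, the gate opens at least once in any $n_0$ consecutive steps.

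Then $\tau_t\asymp t^{1-a}$ if $a<1$, and $\tau_t\asymp\log t$ if $a=1$, with deterministic constants.

**Lemma 7.** *Let $0<\delta<(a-b)/8$, with $\delta$ sufficiently small if $a=1$. Fix $B$ and put $N'=N+\lceil N^{(a+b)/2}\rceil$. With conditional probability $1-o(1)$ given $\mathcal F_N$, uniformly as $N\to\infty$, the following implication holds: if the iterates are bounded by $B$ from time $N$ on, then $e_n\le n^{-\delta}$ for all $n\ge N'$. In particular, $e_n=O(n^{-\delta})$ a.s.*

*Proof.* Since $a-b<2a-1$, Lemma 1 lets us choose $\zeta\in(2\delta,(a-b)/4)$ with $\varepsilon_t=o(t^{-2\zeta})$. Take $h=n^{-\zeta}$, and choose $m$ as in the proof of Theorem 1. Then $n-m=O(n^{b+\zeta}\log n)$, so $m\ge N$ when $n\ge N'$ and $N$ is large. On this window,
$$\sum\alpha_t=O(n^{b-a+\zeta}\log n)=o(h^3),\qquad\sum\beta_t^2=O(n^{\zeta-b}\log n)=O(h^2n^{-c}).$$
By (E1) and Azuma's inequality, $\mathbb P(\operatorname{osc}(m,n)>h\mid\mathcal F_N)\le Cn^2e^{-cn^c}$, which is summable in $n$. Now apply Lemma 5. The last assertion follows from Lemma 2. ∎

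The speed of the algorithm is governed by
$$D(\theta)=\mu^\top\Sigma\mu+\operatorname{tr}\Sigma^2 .$$
The variance of $F$ under $P_\theta$ is $4\mu^\top\Sigma\mu+2\operatorname{tr}\Sigma^2$, which lies between $2D$ and $4D$. The next lemma shows that selection contracts $D$, while the component $P_0$ replenishes it at order $V^{2+k/2}$. The second inequality in part 1 is the analogue for mixtures of [10, Proposition 1].

**Lemma 8.** *There are $c,C>0$ such that the following hold whenever $\Sigma\succ0$ and $v=V(\theta)$ is sufficiently small.*

1. *$\Psi_2(\theta)\succeq cv^{1+k/2}\,\mathbb I$ and $V(\Psi(\theta))\le v-c\sqrt D$.*
2. *If $|\xi-\Psi(\theta)|\le v^{1+k/2}$, then the derivatives of $V$ and $D$ at $\theta$ in the direction $\xi-\theta$ satisfy*
$$\dot V\ge-C\big(\sqrt D+v^{1+k/2}\big),\qquad\dot D\le-cD+Cv^{2+k/2}.$$

*Proof.* Put $Q=Q_\theta(\rho)$, $p=P_\theta(F\le Q)$ and $\rho'=\rho/(1-\lambda)<1$. Since $p\le\rho'$, Markov's inequality gives $Q\le v/(1-\rho')$. Hence $P_0(F\le Q)\le Cv^{k/2}$, and $p\in[\rho/2,\rho']$ for small $v$.

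Some coordinate has second moment at least $v/k$ under $P_\theta$. Normal variables with second moment one put uniformly small mass on small intervals around zero. So $p\ge\rho/2$ forces $Q\ge cv$.

*Part 1.* On the ball $\{|z|^2\le Q\}$, the component $P_0$ gives $\eta_\theta$ a Lebesgue density of at least $c$. Thus, for a unit vector $e$,
$$e^\top\Psi_2e\ge c\int_{|z|^2\le Q}(e^\top(z-\Psi_1))^2dz\ge c\int_{|z|^2\le Q}(e^\top z)^2dz\ge cv^{1+k/2}.$$
Next, let $s=\min(1,1/\rho'-1)$ and apply (6) to
$$d\nu=\rho\big(1+s[\mathbf 1\{F\le v\}-P_\theta(F\le v)]\big)\,dP_\theta .$$
This gives $V(\Psi(\theta))\le v-\frac s2\int|F-v|\,dP_\theta$. The $L^1$ and $L^2$ norms are equivalent on the finite-dimensional space of quadratic polynomials in $X$. So the integral is at least $c\sqrt D$.

*Part 2.* Let $(\tilde\mu,\tilde\Sigma)$ be the mean and covariance of $\tilde\eta\propto W(F)\mathbf 1\{F\le Q\}P_\theta$. The laws $\tilde\eta$ and $\eta_\theta$ are supported in a ball of radius $C\sqrt v$, and they differ by $O(v^{k/2})$ in total variation. Hence
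$$\xi^{(0)}=\tilde\mu+O(v^{(1+k)/2}),\qquad\xi^{(1)}=\tilde\Sigma+O(v^{1+k/2}).$$
Consequently
$$\begin{aligned}
\dot V&=2\mu^\top(\tilde\mu-\mu)+\operatorname{tr}(\tilde\Sigma-\Sigma)+O(v^{1+k/2}),\\
\dot D&=2\mu^\top\Sigma(\tilde\mu-\mu)+\mu^\top(\tilde\Sigma-\Sigma)\mu+2\operatorname{tr}\big(\Sigma(\tilde\Sigma-\Sigma)\big)+O(v^{2+k/2}).
\end{aligned}$$
Since $\tilde\eta\le CP_\theta$, we have $|\mu^\top(\tilde\mu-\mu)|\le C\sqrt{\mu^\top\Sigma\mu}$. Also $\operatorname{tr}\Sigma\le\sqrt{kD}$. This proves the bound on $\dot V$.

For $\dot D$, work in an eigenbasis of $\Sigma$. The weight $W(F)\mathbf 1\{F\le Q\}$ is nonincreasing in each $|z_i|$. Pairing $z_i=\mu_i+s$ with $z_i=\mu_i-s$ shows that $\mu_i(\tilde\mu_i-\mu_i)\le0$. So the first term of $\dot D$ is nonpositive.

For the next two terms, put $q=\Sigma^{1/2}\mu/\sqrt D$ and $A=\Sigma/\sqrt D$, so that $|q|^2+\operatorname{tr}A^2=1$. In the variable $x=\Sigma^{-1/2}(z-\mu)$, the set $\{F\le Q\}$ becomes the sublevel set $\mathcal K$ of $2q^\top x+x^\top Ax$ with Gaussian measure $p$. On this set $W(F)=1+O(v)$. The two terms therefore sum to $-D(\Phi+O(v))$, where
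$$\Phi=q^\top\Delta q+2\operatorname{tr}(A\Delta A),\qquad\Delta=\mathbb I-\operatorname{Cov}(X\mid X\in\mathcal K).$$

Consider the compact set of triples $(q,A,p)$ with $A\succeq0$, $|q|^2+\operatorname{tr}A^2=1$ and $p\in[\rho/2,\rho']$. The function $\Phi$ is continuous on it, because a nonconstant polynomial in $X$ has no atoms and has unique quantiles. So it suffices to prove that $\Phi>0$ at each point.

We use a strict form of the Brascamp–Lieb variance inequality [15], which we verify directly. For a unit vector $e$, let $S$ be $e^\top X$ conditioned on $X\in\mathcal K$. Its density $f(s)$ is proportional to $e^{-s^2/2-U(s)}$, where $e^{-U(s)}\le1$ is the Gaussian measure of the slice of $\mathcal K$ at $s$. Marginals of log-concave functions are log-concave [16], so $U$ is convex on the interior $(s_-,s_+)$ of the support. Integration by parts gives
$$1=\operatorname{Var}S+\mathbb E[(S-\mathbb ES)U'(S)]+\big[(s-\mathbb ES)f(s)\big]_{s_-}^{s_+}.$$
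The last two terms are nonnegative, so $\Delta\succeq0$. They both vanish only if $U$ is affine on all of $\mathbb R$, and then $U\ge0$ forces $U$ to be constant. Thus $e^\top\Delta e>0$ whenever the slice measure is nonconstant.

If $A\ne0$, take $e$ to be an eigenvector of $A$ with positive eigenvalue. The slice measure tends to zero as $|s|\to\infty$, so $\operatorname{tr}(A\Delta A)>0$. If $A=0$, then $\mathcal K$ is a half-space with normal $q$, so $q^\top\Delta q>0$. ∎

**Theorem 2.** *Assume (B1)–(B3), and let $r>0$ and the initial values be arbitrary.*

1. *If $0<\kappa\le4/k$ and $4\kappa(k+2)(1-a)<a-b$, then almost surely*
$$\mathrm{MSPBE}(\mu_t)+\operatorname{tr}\Sigma_t=O(\tau_t^{-\kappa}).$$
2. *Suppose $16(1+2/k)(1-a)<a-b$, so that part 1 applies with $\kappa=4/k$. Then, with positive probability,*
$$\liminf_{t\to\infty}\ \tau_t^{4/k}\,\mathrm{MSPBE}(\mu_t)>0 .$$

*In particular, for $a=1$ the exact worst-case order is $(\log t)^{-4/k}$.*

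*Proof.* Write $D_t=D(\theta_t)$.

*Part 1.* Let $\sigma_t=\lambda_{\min}(\Sigma_t)$, so that $D_t\ge\sigma_tv_t$. By Theorem 1, Lemma 8 applies for large $t$. It gives
$$v_{t+1}\le v_t-\bar\alpha_t\big(c\sqrt{\sigma_tv_t}-Ce_t\big),\qquad\sigma_{t+1}\ge(1-\bar\alpha_t)\sigma_t+\bar\alpha_t\big(cv_t^{1+k/2}-e_t\big).\tag{8}$$
Divide time into the blocks $\{t:j\le\tau_t<j+1\}$, and let $V_j$ be the value of $v_t$ at the start of block $j$. By Lemma 7 and the condition on $\kappa$, we have $e_t=o(j^{-\kappa(1+k/2)})$ on block $j$.

Suppose $j$ is large and $V_{j+1}\ge j^{-\kappa}$. Then $e_t=o(V_{j+1}^{1+k/2})$ on block $j$. The first inequality in (8) shows that $v_t\ge V_{j+1}/2$ throughout the block. The second then gives $\sigma_t\ge cV_{j+1}^{1+k/2}$ once $\tau_t\ge j+1/2$. Using the first inequality again, we obtain
$$V_{j+1}\le V_j-cV_{j+1}^{1+k/4}.$$

Let $K\ge2^\kappa$. If $V_j\le Kj^{-\kappa}$ but $V_{j+1}>K(j+1)^{-\kappa}$, this inequality yields
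$$cK^{1+k/4}(j+1)^{-\kappa-\kappa k/4}\le\kappa Kj^{-\kappa-1}.$$
Since $\kappa k/4\le1$, this is impossible for large $K$. By induction, $V_j=O(j^{-\kappa})$. Within block $j$, (8) gives $v_t\le V_j+o(j^{-\kappa})$, which proves part 1.

*Part 2.* We construct an invariant region in which progress is slow, and then show that the algorithm can enter it.

*The region.* Suppose that at time $t$
$$v_t\le\bar v,\qquad D_t\le Kv_t^{2+k/2},\tag{9}$$
$$e_t\le v_t^{1+k/2},\qquad\alpha_t\le v_t^{2+k/2}.\tag{10}$$
Since $D$ is a polynomial, Lemma 8 and (10) give
$$D_{t+1}\le(1-c\bar\alpha_t)D_t+C\bar\alpha_tv_t^{2+k/2},$$
with $c\le1$ and $C$ independent of $K$ and of small $\bar v$. Take $K=2C/c$. Using also Lemma 8 and the convexity of $V$, we get
$$D_{t+1}\le K(1-c\bar\alpha_t/2)\,v_t^{2+k/2},\qquad v_{t+1}\ge v_t\big(1-C'\bar\alpha_tv_t^{k/4}\big).$$
Fix $\bar v$ so small that $(2+k/2)C'\bar v^{k/4}\le c/2$. Then
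$$D_{t+1}\le Kv_{t+1}^{2+k/2},\qquad v_{t+1}^{-k/4}\le v_t^{-k/4}+C\bar\alpha_t .\tag{11}$$
Moreover, (7) gives $v_{t+1}\le\bar v$ provided $Ce_t\le\min(g(\bar v/2),\bar v/2)$.

*Entering the region.* Choose $z^\circ$ with $|z^\circ|^2=\bar v/2$. The set
$$\mathcal O=\{\theta:\ \bar v/4<V(\theta)<\bar v,\ \ D(\theta)<KV(\theta)^{2+k/2}\}$$
is an open neighbourhood of $(z^\circ,0)$. Let $\mathcal A_N$ be the event that $z_1,\dots,z_N$ all lie within distance $d$ of $z^\circ$. It has positive probability because $\widehat P_\theta\ge\lambda P_0$.

On $\mathcal A_N$, the values $Y_t$ for $t<N$ are bounded independently of $N$, and hence so are $y_0,\dots,y_N$. Therefore
$$\sum_{t=m}^{n-1}\beta_tw_t\ge c\sum_{t=m}^{n-1}\beta_t-C\qquad(m<n\le N).$$
So the last three recursions in (2) are averages with divergent total weight. Taking them in order, as $t\to\infty$ with $t\le N$, we obtain uniformly on $\mathcal A_N$
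$$|\xi^{(0)}_t-z^\circ|\le d+o(1),\qquad\operatorname{tr}\xi^{(1)}_t\le4d^2+o(1),$$
and then the same bounds for $\mu_t$ and $\Sigma_t$. Fix $d$ small. For all large $N$, on $\mathcal A_N$ the state at time $N$ lies in a fixed bounded set, and $\theta_N$ is at least a fixed distance from the complement of $\mathcal O$.

*Staying in the region.* By Lemmas 2 and 7, with probability at least $1/2$ given $\mathcal A_N$, the later iterates are bounded independently of $N$ and $e_t\le t^{-\delta}$ for all $t\ge N'$. Since $\sum_{t=N}^{N'}\alpha_t\to0$, we then have $\theta_{N'}\in\mathcal O$ for large $N$.

As long as (9) and (10) have held from time $N'$ on, (11) gives
$$v_t\ge\big((\bar v/4)^{-k/4}+C\tau_t\big)^{-4/k}\ge c\,\tau_t^{-4/k},\tag{12}$$
with $c$ independent of $N$. The hypothesis on $a$ and $b$ allows us to choose $\delta$ with $t^{-\delta}=o(\tau_t^{-2-4/k})$. It also gives $1-a<1/32$, so $\alpha_t=o(\tau_t^{-2-8/k})$. Hence, for large $N$, (12) implies (10) at time $t$.

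By induction, (9) and (12) hold for all $t\ge N'$. Finally,
$$|\mu_t|^2\ge v_t-\sqrt{kD_t}\ge v_t(1-Cv_t^{k/4}),$$
and $v_t\to0$ by Theorem 1. ∎

### 3.2. Multimodal Objectives

Nonlinear function approximation leads to objectives with many local minima, a case left open in [1]. The recursions (2) make sense for any objective estimates $F_t$.

**Assumption (B4).** The function $F\ge0$ is continuous, is $C^2$ near a point $z^*$, and satisfies $F(z)\ge F(z^*)+c_0|z-z^*|^2$ for some $c_0>0$. The measurable estimates $F_t$ are independent of the random numbers used by the search and satisfy (3) a.s.

The conditions on $F$ hold for every nonnegative $C^2$ function with a unique nondegenerate global minimizer and at least quadratic growth.

**Theorem 3.** *Assume (B1), (B4) and $\rho+\lambda<1$. There are $r^*=r^*(F,\rho,\lambda,\theta_0)<\infty$ and $\rho^*=\rho^*(F,\lambda,\theta_0)>0$ with the following property. If $r>r^*$ or $\rho<\rho^*$, then $\theta_t\to(z^*,0)$ almost surely on $\{\tau_\infty=\infty\}$.*

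*Proof.* Take $p=\rho/(1-\lambda)$ in the case of large $r$, and $p=1/2$ in the case of small $\rho$. Put $\Lambda=1/c_k(p)>1$. Choose coordinates with $z^*=0$ and $\nabla^2F(0)=(1+\Lambda)\mathbb I$, adjusting $c_0$ accordingly, and put $F^*=F(0)$. Facts (E1)–(E4) remain valid.

*Reduction to a regular objective.* Let $G_0=F^*+(1+\Lambda)|z|^2/2$, and let $\vartheta$ be a smooth, compactly supported function equal to one near $0$. Put
$$G(z)=G_0(z)+\vartheta(z/s)\,(F(z)-G_0(z)).$$
As $s\to0$, the Hessian of $G$ tends uniformly to $(1+\Lambda)\mathbb I$. Fix $s$ so that $G$ is regular. Since $G=F$ near $0$, there is $\ell>F^*$ with $\min(F,\ell)=\min(G,\ell)$. We claim that it suffices to find $\ell'<\ell$ with
$$\liminf_t\widehat P_{\theta_t}(F\le\ell')>\rho .\tag{13}$$

Indeed, (13), (3) and (E2) give $\limsup y_t<\ell$. The samples with $I_t=1$ then lie in a bounded set, so $\xi_t$ and $\theta_t$ are bounded. The threshold is bounded below, since eventually $Y_t\ge-1$.

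The functions $\widetilde F_t=G+\min(F_t,\ell)-\min(F,\ell)$ converge uniformly to $G$. For large $t$, the sets $\{F_t\le y_t\}$ and $\{\widetilde F_t\le y_t\}$ coincide, and $F_t=\widetilde F_t$ on them. So the recursions and the increments of $\mathbb M$ are eventually those of the regular objective $G$ with estimates $\widetilde F_t$. Lemmas 5 and 6 now give convergence exactly as in Theorem 1.

*Small $\rho$.* Take $\rho^*=\min\{(1-\lambda)/2,\ \lambda P_0(F<\ell)\}$. For $\rho<\rho^*$, Lemma 6 applies to $G$, and (13) follows from $\widehat P_\theta\ge\lambda P_0$.

*Large $r$.* Fix $\ell'\in(F^*,\ell)$. By Markov's inequality, there is $d>0$ such that $R(\theta)\le2d$ implies
$$(1-\lambda)P_\theta(F\le\ell')\ge(1-\lambda+\rho)/2>\rho .$$
Since $R$ is convex and $\tau_\infty=\infty$, (13) will follow from $\limsup u_t\le d$.

Let $A=\{F\le F^*+c_0d/4\}$, on which $|z|^2\le d/4$. For large $t$, we have $F_t\le F^*+c_0d/2$ on $A$, and $F_t(z)\ge F^*+3c_0|z|^2/4$ when $|z|^2\ge d$.

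If $y_t<F^*+c_0d/2$, no sample with $|z|^2\ge d$ is accepted. Otherwise every sample in $A$ is accepted, and
$$e^{rF^*}\,\mathbb E_t\big[w_t(|z_{t+1}|^2-d)\big]\le\sup_{x\ge d}xe^{-3rc_0x/4}-\tfrac34d\,\lambda P_0(A)\,e^{-rc_0d/2}.$$
The right side is negative for all $r$ above some $r^*$. So in both cases $\mathbb E_t[w_t(|z_{t+1}|^2-d)]\le0$. By (4), (E1) and (E4), for all $n>N$,
$$u_n-d\le(u_N-d)\prod_{t=N}^{n-1}(1-\beta_tw_t)+\delta_N\Big(1+\max_{N\le t<n}u_t\Big),\tag{14}$$
where $\delta_N\to0$ a.s.

Choosing $N$ with $\delta_N<1/2$ shows that $u_t$, and hence $\theta_t$, is bounded. The conditional laws of $Y_t$ are then tight, so $y_t$ is bounded above by (E2). It follows that
$$\sum_{t<n}\beta_tw_t\ge W\big(\sup_ty_t\big)\Big(\rho\sum_{t<n}\beta_t-y_n+y_0\Big)\to\infty .$$
Letting $n\to\infty$ and then $N\to\infty$ in (14) gives $\limsup u_t\le d$. ∎

### 3.3. Computational Complexity

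For the MSPBE, one iteration costs $O(k^2)$ operations, apart from the factorization of $\Sigma_t$ needed for sampling after each model update. Opening the gate once every $k$ steps is consistent with (B3) and makes the amortized cost $O(k^2)$.

The number of iterations is the larger obstacle. The cart-pole experiment in [1] uses the exponents $a=1$ and $b=0.6$. Under (B1)–(B3) with these exponents, Theorem 2 shows that MSPBE at most $\epsilon$ is reached within $\exp(O(\epsilon^{-k/4}))$ iterations almost surely. With positive probability, $\exp(\Omega(\epsilon^{-k/4}))$ iterations are needed. By comparison, the central limit theorem shows that the MSPBE of LSTD is $O(1/t)$ in probability.

## 4. Conclusion and Future Work

SCE-MSPBEM is stable for all $\rho,\lambda\in(0,1)$, all $r>0$ and all initial models. It converges to the optimal point mass exactly when $\rho+\lambda\le1$ and $\tau_\infty=\infty$. The fixed mixture component prevents premature collapse, and with a large $r$ or a small $\rho$ it also gives global convergence on multimodal objectives. However, it places a sample within distance $s$ of the optimum only with probability of order $s^k$, and this produces the exponent $4/k$.

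Several questions remain open. Our lower bound covers only exponents $a$ at or near one, and we have not estimated the probability of the slow regime. We give no rate on the boundary $\rho+\lambda=1$, and we do not treat linearly dependent features. We also do not know whether the gate of [1], without a time-out, gives $\tau_\infty=\infty$ for some slowly decreasing $c_t$.
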